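\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\w{\bm{w}}\def\g{\bm{g}}
\def\e{\bm{e}}\def\p{\bm{p}}\def\vv{\bm{v}}\def\dd{\bm{d}}\def\cc{\bm{c}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\F{\mathbf{F}}
\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\K{\mathbf{K}}\def\M{\mathbf{M}}
\def\N{\mathbf{N}}\def\bP{\mathbf{P}}\def\Q{\mathbf{Q}}\def\R{\mathbf{R}}
\def\T{\mathbf{T}}\def\Y{\mathbf{Y}}\def\E{\mathbf{E}}
\def\Lam{\mathbf{\Lambda}}\def\Sig{\mathbf{\Sigma}}
\def\OJ{\mathsf{J}}\def\OI{\mathsf{I}}\def\tp{t_{\mathrm p}}\def\tc{t_{\mathrm c}}
\def\Lc{L_{\mathrm c}}\def\kc{\kappa_{\mathrm c}}\def\tr{\mathsf{T}}
\def\reals{\mathbb{R}}\def\err{\mathrm{AE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
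\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\sf When the Extended Kalman Optimization Filter Diverges:\\ An Order-Optimal Threshold for Isotropic Tunings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simonetto and Massioni track the optimizer of a stochastic time-varying convex problem with an extended Kalman filter whose dynamics and measurement consist of $P$ prediction and $C$ correction gradient steps, of sizes $\alpha$ and $\beta$. Both phases are contractions, and the global convergence of the filter was left open. We show that it can fail, and we locate the threshold up to absolute constants. Consider $L$-smooth strongly convex costs with large condition number $\kappa$ in dimension $n\ge2$, with data entering linearly, $P\alpha L\le1/2$, $C\beta L<2$, and constant filter covariances $q\I$ and $r\I$. The critical value of $(q/r)(C\beta/P\alpha)^2$ is of order $(1+(\log\kappa)/n)/\kappa$. Below it, we prove a global tracking bound. Above it, the filter diverges exponentially on a smooth, static and noiseless problem. For $P=C=1$, it then also diverges almost surely, from every initial condition, under arbitrarily small Gaussian noise whose covariances it knows exactly. For general strongly monotone predictors and $\alpha\le1/(\kappa L)$, the critical order is $1/\kappa^2$. Isotropic tunings that avoid divergence leave the bias of a predictor almost uncorrected in the worst case.
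\end{abstract}

\section{Introduction}

Many online decisions in control and signal processing solve a convex problem whose data arrive as a noisy stream. At time $k$ one receives a sample $\y_k$ from a drifting distribution $\mathcal Y_k$, and one would like to stay close to
\begin{equation}\label{eq:problem}
\x^\star_k=\arg\min_{\x\in\reals^n}\E_{\y\sim\mathcal Y_k}[f(\x;\y)],
\end{equation}
where $f$ is $\mu$-strongly convex and $L$-smooth in $\x$. Prediction-correction methods alternate gradient steps on a forecast of the next cost with gradient steps on the newly sampled cost.

Simonetto and Massioni~\cite{SM} regard the prediction as a state equation and the fixed-point residual of the correction as a sensor, and they combine the two through a gain. For static gains they give global tracking bounds. They also propose to compute the gain by an extended Kalman filter, called TV-EKF, and note that it has no comparable guarantee~\cite[Section~3]{SM}. In their experiments TV-EKF is insensitive to its initialization. They suggest that the contractivity of both phases is the reason, and leave the matter open~\cite[Remark~4]{SM}.

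We determine how far a global guarantee can be extended to TV-EKF. The answer is easiest to state for $f(\x;\y)=\varphi(\x)-\y^\tr\x$, with one prediction step of size at most $1/(2L)$ and one correction step. Suppose that the mean of the data never moves. Samples and forecasts are unbiased, independent and Gaussian, with covariances $\sigma_0^2\I$ and $\tau_0^2\I$, and the filter is given the corresponding exact noise model. For $n\ge2$ and large $\kappa=L/\mu$, the behavior of the filter changes when $\tau_0^2/\sigma_0^2$ is of order
\begin{equation}\label{eq:Theta}
\Theta(n,\kappa):=\frac1\kappa\Big(1+\frac{\log\kappa}{n}\Big).
\end{equation}
Below a constant multiple of $\Theta$, the expected error is bounded for every $\varphi$. Above another constant multiple, there is a $\varphi$ for which the iterates tend to infinity almost surely, even if they start at the optimizer. On ill-conditioned problems, TV-EKF therefore has a global guarantee only if the forecasts are far more accurate than the data.

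\subsection{Contributions}

All results assume that the prediction steps have total length at most $1/(2L)$. The negative results assume $n\ge2$, a sufficiently large condition number, and constant isotropic filter covariances.

$\bullet$ We prove a global tracking bound for TV-EKF when the data enter the cost linearly and the covariance ratio is small. Full and time-varying covariance matrices are allowed (Theorem~\ref{th:stable}).

$\bullet$ For every larger ratio, up to a constant factor in the regimes of Corollary~\ref{cor}, we construct a smooth static cost on which TV-EKF diverges (Theorem~\ref{th:diverge}). The two bounds match, including the term $(\log\kappa)/n$. With single steps and Gaussian noise, divergence is almost sure (Theorem~\ref{th:gauss}).

$\bullet$ We find the order of the threshold for the general predictors allowed in~\cite{SM}, with prediction step at most $\mu/L^2$ (Theorem~\ref{th:general}). We also exhibit standard step sizes for which every isotropic tuning is worse than plain prediction-correction, in the worst case, by a factor of at least $\kappa/2$ (Section~\ref{sec:price}).

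\subsection{Related work}

Global bounds for stochastic time-varying problems are available for proximal stochastic gradient methods~\cite{Cutler}, predictor-corrector methods~\cite{Maity} and static gains~\cite{SM}. None of these methods takes its gain from a Riccati recursion driven by the iterates. We know of no earlier global result, positive or negative, for TV-EKF.

The classical theory of the extended Kalman filter asks for small errors or weak nonlinearities~\cite{Reif,Krener,BS}. The closest global results are those of Del Moral, Kurtzmann and Tugaut~\cite{DKT}, for contracting and fully observed diffusions, and of Karvonen, Bonnabel, Moulines and S\"arkk\"a~\cite{Karvonen}, who also cover discrete time and sigma-point filters. Both works give sufficient conditions and assume a linear sensor, whereas the sensor of TV-EKF is nonlinear. Theorem~\ref{th:general}(i) below is a small-gain argument in their spirit. Theorem~\ref{th:stable} admits covariance ratios larger by a factor of order $\kappa$ or more, and needs a different argument.

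It is well known that extended Kalman filters can fail. For instance, Krener~\cite{Krener} gives a system that is observable, but not uniformly so, on which the filter does not converge from some initial conditions. In our examples the dynamics contract, the sensor is strongly monotone, and both come from one convex function. Other uses of the filter in optimization concern incremental least squares and regression~\cite{Bertsekas,Ollivier,VW}, where the prediction does not consist of gradient steps.

We borrow two general ideas. Refuting an algorithm by a convex cost with an attracting nonconvergent orbit is familiar from the heavy-ball example of Lessard, Recht and Packard~\cite{LRP}. Changing the derivative of a map along an orbit, while keeping the orbit, is the idea of Franks' lemma~\cite{Franks}. Invariant cones, logarithmic cutoffs and the Riccati identities of Lemma~\ref{lem:ric} are standard tools.

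\medskip
{\bf Organization.} Section~\ref{sec:form} recalls the filter. Section~\ref{sec:stable} gives the tracking bound and Section~\ref{sec:div} the matching examples. Section~\ref{sec:gen} treats general predictors, and Section~\ref{sec:price} the cost of a stable tuning. The proofs are collected in the Appendix.

{\bf Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product. The $s$-fold composition of a map is $[\,\cdot\,]^{\circ s}$. Scalar functions act on symmetric matrices through their eigenvalues. In products over time, later factors stand on the left. Logarithms are natural.

\section{Problem formulation and assumptions}\label{sec:form}

We work in the unconstrained setting of~\cite[Sections 2--3]{SM}, with the drift bound of~\cite[Theorem~1]{SM}. The map $\OJ_k$ is a forecast of the expected gradient at time $k$.

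\begin{assumption}\label{as:1}
For every $\y$, the cost $f(\cdot;\y)$ is $C^2$ and $\mu\I\preceq\nabla_{\x\x}f\preceq L\I$. Each $\OJ_k$ is $C^1$, $\mu$-strongly monotone and $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:2}
There are finite $\tau,\sigma,\Delta$ such that, for all $k$ and $\x$,
\[
\E\|\OJ_k(\x_k^\star)\|\le\tau,\qquad
\E\|\nabla_{\x}f(\x;\y_k)-\E\nabla_{\x}f(\x;\y_k)\|\le\sigma,\qquad
\|\x^\star_{k+1}-\x^\star_k\|\le\Delta .
\]
\end{assumption}

\begin{example}[Additive problems]\label{ex}
Let $f(\x;\y)=\varphi(\x)-\y^\tr\x$ with $\mu\I\preceq\nabla^2\varphi\preceq L\I$, and let $\OJ_k(\x)=\nabla\varphi(\x)-\hat\y_k$ for any forecast $\hat\y_k$. Up to a linear change of the data, this contains~\cite[Example~1]{SM} with all its extrapolation predictors. With $\bar\y_k=\E\y_k=\nabla\varphi(\x^\star_k)$, the noise bounds read $\E\|\hat\y_k-\bar\y_k\|\le\tau$ and $\E\|\y_k-\bar\y_k\|\le\sigma$.
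\end{example}

\subsection{The filter}

Fix $P,C\ge1$ and step sizes $\alpha,\beta>0$. The prediction map and the correction residual are
\[
\Phi_k(\x)=[\OI-\alpha\OJ_{k+1}]^{\circ P}\x,\qquad
\Psi_k(\x)=[\OI-\beta\nabla_{\x}f(\cdot;\y_k)]^{\circ C}\x-\x .
\]
With the Jacobians $\bH_k=-\nabla\Psi_k(\x_{k|k-1})$ and $\F_k=\nabla\Phi_k(\x_k)$, TV-EKF is the recursion\footnote{In~\cite[Algorithm~1]{SM} the first $\bH_k$ in the gain is printed without a transpose. We use the standard gain. The two agree when $\bH_k$ is symmetric, which holds for $C=1$ and along all our divergent trajectories.}
\begin{subequations}\label{eq:ekf}
\begin{align}
\K_k&=\bP_{k|k-1}\bH_k^\tr(\bH_k\bP_{k|k-1}\bH_k^\tr+\R_k)^{-1},\\
\x_k&=\x_{k|k-1}+\K_k\Psi_k(\x_{k|k-1}),&\bP_k&=(\I-\K_k\bH_k)\bP_{k|k-1},\\
\x_{k+1|k}&=\Phi_k(\x_k),&\bP_{k+1|k}&=\F_k\bP_k\F_k^\tr+\Q_k .
\end{align}
\end{subequations}
The initial values $\x_{1|0}$ and $\bP_{1|0}\succ0$ are deterministic; the default in~\cite{SM} is $\bm0$ and $\I$. Replacing $\K_k$ by $\I$ gives plain prediction-correction. Performance is measured by
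\[
\err=\limsup_{k\to\infty}\E\|\x_k-\x^\star_k\| .
\]

\subsection{Parameters}

Let $\tp=P\alpha$ and $\tc=C\beta$. Throughout the paper, Assumptions~\ref{as:1}--\ref{as:2} are in force, together with the following one.

\begin{assumption}\label{as:3}
The step sizes satisfy $\tp L\le1/2$ and $\beta<2/L$.
\end{assumption}

The condition $\alpha<2\mu/L^2$ used in~\cite{SM} implies $\tp L\le1/2$ whenever $P\le\kappa/4$. A long correction phase cannot distinguish curvatures much larger than $1/\tc$, which leads us to define
\[
\Lc=\min\{L,1/\tc\},\qquad \kc=\Lc/\mu .
\]
In particular, $\kc=\kappa$ when $\tc L\le1$. For covariance levels $q,r>0$, the \emph{normalized covariance ratio} is
\[
\vartheta=\frac qr\Big(\frac{\tc}{\tp}\Big)^2 .
\]
An \emph{isotropic tuning} is the choice $\Q_k\equiv q\I$, $\R_k\equiv r\I$. It is \emph{safe} for a class of problems if $\err<\infty$ on every problem of the class, from the default initialization.

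\section{A global tracking bound}\label{sec:stable}

We begin with the range of tunings in which a guarantee exists.

\begin{theorem}\label{th:stable}
Consider an additive problem in any dimension $n$. Let $0\preceq\Q_k\preceq q\I$ and $\R_k\succeq r\I$ for all $k$, and suppose that
\begin{equation}\label{eq:safe}
\vartheta\le\max\Big\{\frac1{28\kc},\ \frac{\log\kappa}{1000\,n\kappa}\Big\}.
\end{equation}
Then, from every initialization,
\[
\err\le\frac{500\,\kappa}{\mu}\Big(\sigma+\tau+\frac{\Delta}{\tp}\Big).
\]
If $\sigma=\tau=\Delta=0$, the iterates converge to the optimizer exponentially fast.
\end{theorem}

The two terms in~\eqref{eq:safe} have different origins. The Kalman gain is not symmetric, so the correction can increase the cost. Under the first term, the gain is so small that the next prediction always recovers the loss.

The second term allows the cost to increase over a whole cycle. Here we use that each correction lowers the trace of the covariance by at least $r\|\K_k\|^2$, while each prediction restores at most $nq$. Large gains must therefore be paid for with stored covariance. Moreover, raising the logarithm of the gradient norm requires a proportional payment (Lemma~\ref{lem:step}). The proof combines these facts in a Lyapunov function that weights the squared gradient by an exponential of the covariance trace.

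We have not tried to optimize the error bound. The range~\eqref{eq:safe}, on the other hand, is essentially the largest possible.

\section{Divergence}\label{sec:div}

\subsection{Static and noiseless problems}

\begin{theorem}\label{th:diverge}
There are absolute constants $c_0,\kappa_0$ with the following property. Let $n\ge2$ and $\kc\ge\kappa_0$. Take $\bP_{1|0}=p_0\I$ with any $p_0>0$, and an isotropic tuning with
\begin{equation}\label{eq:unsafe}
\vartheta\ge c_0\,\Theta(n,\kc).
\end{equation}
Then there are $\varphi\in C^\infty(\reals^n)$ with $\mu\I\preceq\nabla^2\varphi\preceq L\I$, and numbers $c>0$, $\lambda>1$, such that on the additive problem with $\y_k=\hat\y_k=\bm0$,
\[
\|\x_k-\x^\star\|\ge c\lambda^k\qquad\text{for all }k\ge1
\]
and all $\x_{1|0}$ in a neighborhood of the origin. The third derivative of $\varphi$ can be made uniformly as small as desired.
\end{theorem}

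In this problem the forecast is exact and $\sigma=\tau=\Delta=0$. Prediction alone converges to $\x^\star$, and so do correction alone and plain prediction-correction. Contractivity of the two phases thus does not make TV-EKF globally stable. Combining Theorems~\ref{th:stable} and~\ref{th:diverge} gives the threshold.

\begin{corollary}\label{cor}
Consider isotropic tunings and the class of additive problems, with $n\ge2$ and $\kc\ge\kappa_0$.
\begin{itemize}
\item[(i)] Let $\tc L\le2$, which always holds for $C=1$. A tuning is safe if $\vartheta\le\Theta(n,\kappa)/1028$, and it is not safe if $\vartheta\ge2c_0\Theta(n,\kappa)$.
\item[(ii)] Let $C$ be arbitrary and $n\ge\log\kc$. A tuning is safe if $\vartheta\le1/(28\kc)$, and it is not safe if $\vartheta\ge2c_0/\kc$.
\end{itemize}
\end{corollary}

For very large $q/r$, the filter overshoots as Newton's method does. Near the threshold the mechanism is different. The cost is a quadratic with stiff and flat directions, modified near the iterates so that its Hessians there follow a periodic schedule while its gradients there are unchanged. In a long \emph{idle phase}, the error lies along a flat direction and hardly decays, and covariance accumulates. In a short \emph{active phase}, the Hessians do not commute with the covariance, and the gain pushes the iterate up a stiff direction. This amplifies the gradient by a power of $\kappa$, at a price in covariance proportional to $\log\kappa$. Slowly rotating the active plane spreads the price over up to $n/2$ planes, which produces the term $(\log\kappa)/n$.

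\begin{remark}[Sigma-point filters]\label{rem:ukf}
The cost in Theorem~\ref{th:diverge} is exactly quadratic on balls around all points visited from $\x_{1|0}=\bm0$, and the radii can be made arbitrarily large by scaling. The covariances are bounded and gradient steps are nonexpansive. Consider any filter that evaluates $\Phi_k$ and $\Psi_k$ only within a fixed multiple of $\|\bP\|^{1/2}$ of its estimate, and that performs the Kalman update when these maps are affine there. By induction, it follows the same divergent trajectory. This covers the additive-noise unscented and cubature filters.
\end{remark}

\subsection{Gaussian noise with exact covariances}

Neither a good initialization nor a correct noise model removes the instability. Let $P=C=1$, and consider an additive problem with mutually independent
\begin{equation}\label{eq:gauss}
\y_k\sim\mathcal N(\bm0,\sigma_0^2\I),\qquad \hat\y_k\sim\mathcal N(\bm0,\tau_0^2\I),\qquad \sigma_0,\tau_0>0 .
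\end{equation}
Then $\x^\star=\Phi_k(\x^\star)-\alpha\hat\y_{k+1}$ and $\bm0=\Psi_k(\x^\star)-\beta\y_k$. The process and measurement noises in the model of~\cite{SM} are therefore white, centered and Gaussian, with covariances
\begin{equation}\label{eq:true}
\Q_k=\alpha^2\tau_0^2\I,\qquad \R_k=\beta^2\sigma_0^2\I .
\end{equation}
For this tuning $\vartheta=\tau_0^2/\sigma_0^2$, whatever the step sizes.

\begin{theorem}\label{th:gauss}
Let $P=C=1$, $n\ge2$, $\kappa\ge\kappa_0$ and $\tau_0^2/\sigma_0^2\ge c_0\Theta(n,\kappa)$. There is a $\varphi\in C^\infty(\reals^n)$ with $\mu\I\preceq\nabla^2\varphi\preceq L\I$, depending on $\tau_0,\sigma_0$ only through their ratio, such that under~\eqref{eq:gauss}--\eqref{eq:true} and from every initialization,
\[
\|\x_k-\x^\star\|\to\infty\quad\text{almost surely},
\]
and $\E\|\x_k-\x^\star\|$ grows at least exponentially in $k$.
\end{theorem}

The noise may be arbitrarily small, although the time before the escape may then be very long.

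\section{General predictors}\label{sec:gen}

Theorem~\ref{th:stable} uses that prediction and correction descend the same function $\varphi$. Assumptions~\ref{as:1}--\ref{as:2} do not require this, and without it the safe range is smaller.

\begin{theorem}\label{th:general}
Let $\alpha\le\mu/L^2$, and consider all problems satisfying Assumptions~\ref{as:1}--\ref{as:2}.
\begin{itemize}
\item[(i)] If $0\preceq\Q_k\preceq q\I$, $\R_k\succeq r\I$ and $\vartheta\le1/(32\kc^2)$, then from every initialization
\[
\err\le\frac5\mu\Big(\frac\sigma{\kc}+\tau+\frac\Delta{\tp}\Big).
\]
\item[(ii)] There is an absolute constant $c_1$ such that, if $n\ge2$ and $\kc\ge\kappa_0$, every isotropic tuning with $\vartheta\ge c_1/\kc^2$ diverges exponentially from the default initialization on some problem with $\sigma=\tau=\Delta=0$.
\end{itemize}
\end{theorem}

The threshold for this class is thus of order $\kc^{-2}$, for every $C$ and every $n\ge2$.

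\section{The price of a safe tuning}\label{sec:price}

One can always enforce stability by inflating $r$. The filter then makes almost no use of the data along flat directions.

\begin{proposition}\label{pr:price}
Let $\beta\le1/L$, and consider additive problems with $\sigma=\Delta=0$. On all of them, plain prediction-correction has $\err\le(\tp/\tc)\,\tau/\mu$. On one of them, TV-EKF with any isotropic tuning has $\err\ge(1-4\vartheta)\,\tau/\mu$.
\end{proposition}

The value $\tau/\mu$ is the error obtained by trusting the forecast and discarding the data. For example, take $P=C=1$, $\alpha=\mu/L^2$, $\beta=1/L$ and $n\ge2$, with $\kappa\ge\kappa_0$ so large that $c_0\Theta(n,\kappa)\le1/8$. On the class of Proposition~\ref{pr:price}, plain prediction-correction has error at most $\tau/L$. An isotropic tuning with $\vartheta\ge1/8$ has infinite worst-case error, and one with $\vartheta<1/8$ has worst-case error at least $\tau/(2\mu)$. Every isotropic tuning therefore loses a factor of at least $\kappa/2$.

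\section{Conclusions}

Global tracking bounds extend from static gains to TV-EKF only in a narrow range of isotropic tunings. In the regimes of Corollary~\ref{cor} and Theorem~\ref{th:general}, we have determined this range up to absolute constants. These are worst-case results, and the constants $c_0,\kappa_0$ produced by the proof are large. They do not conflict with the experiments of~\cite{SM}, whose cost is well conditioned. We have not determined the threshold for strongly anisotropic or time-varying covariances, nor for prediction phases with $\tp L>1/2$.

\appendix
\section{Proofs}

We write $a=\tp L\le1/2$. Gradient steps of size less than $2/L$ are nonexpansive, so the gradient norm does not increase along them. Consequently,
\begin{equation}\label{eq:psi}
\|\Psi_k(\x)\|\le\tc\|\nabla_{\x}f(\x;\y_k)\|,\qquad
\|\nabla\Psi_k(\x)\|\le\min\{2,\tc L\}\le2\tc\Lc .
\end{equation}
We also use the usual consequences of~\eqref{eq:ekf},
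\begin{equation}\label{eq:kal}
\K_k=\bP_k\bH_k^\tr\R_k^{-1},\qquad
\bP_{k|k-1}-\bP_k=\K_k(\bH_k\bP_{k|k-1}\bH_k^\tr+\R_k)\K_k^\tr\succeq r\K_k\K_k^\tr .
\end{equation}

\subsection{A supporting result for Theorem~\ref{th:stable}}

The next lemma describes an arbitrary jump followed by a prediction phase. Its second bound has no term linear in $\gamma$.

\begin{lemma}\label{lem:step}
Let $G$ be convex and $L$-smooth, $\g=\nabla G(\x)$, $\gamma\ge0$ and $\|\dd\|\le\gamma\tp\|\g\|$. Then $\x^+=[\OI-\alpha\nabla G]^{\circ P}(\x+\dd)$ satisfies
\[
G(\x^+)\le G(\x)+\tp\big(6\gamma^2-\tfrac1{16}\big)\|\g\|^2,\qquad
\|\nabla G(\x^+)\|^2\le(1+8a\gamma^2)\|\g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\g_j$, $0\le j\le P$, be the gradient after $j$ steps from $\x+\dd$. The jump raises $G$ by at most $\tp(\gamma+\gamma^2/4)\|\g\|^2$. Step $j$ lowers it by at least $\alpha\|\g_j\|^2/2$. Moreover, $\|\g_j\|\ge(1-\alpha L)^j\|\g_0\|\ge\|\g_0\|/2$, and $\|\g_0\|^2\ge\|\g\|^2-2L\|\dd\|\|\g\|\ge(1-\gamma)\|\g\|^2$. Hence
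\[
G(\x^+)-G(\x)\le\tp\big(-\tfrac18+\tfrac98\gamma+\tfrac14\gamma^2\big)\|\g\|^2 .
\]
The first claim follows from $\frac98\gamma\le\frac1{16}+\frac{81}{16}\gamma^2$.

For the second claim, put $\bm\delta_j=\g_j-\g$ and $\Gamma_j=\|\g_j\|^2-\|\g\|^2=2\bm\delta_j^\tr\g+\|\bm\delta_j\|^2$. We may assume $\Gamma_P>0$, and then $\Gamma_j>0$ for all $j$. Co-coercivity between $\x$ and the $j$th point gives
\[
\|\bm\delta_j\|^2/L\le\bm\delta_j^\tr\Big(\dd-j\alpha\g-\alpha\sum_{i<j}\bm\delta_i\Big).
\]
With $D=\max_j\|\bm\delta_j\|$, this implies
\[
\|\bm\delta_j\|^2/L+j\alpha\Gamma_j/2\le\|\bm\delta_j\|\big(\|\dd\|+\tfrac32\tp D\big).
\]
At a maximizing index we obtain $D\le4L\|\dd\|$, so the last bracket is at most $4\|\dd\|$. At $j=P$ we then obtain $\tp\Gamma_P/2\le4\|\dd\|\|\bm\delta_P\|-\|\bm\delta_P\|^2/L\le4L\|\dd\|^2$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stable}}

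\emph{Covariance budget.} For additive problems, $\|\F_k\|^2\le e^{-2\tp\mu}<1-\tp\mu$. Hence $\bP_{k|k-1}\preceq q\I/(\tp\mu)$ after a deterministic finite time, and we consider only such $k$. Before that time the gains are bounded by a deterministic constant, so all expectations below are finite. Define
\[
\gamma_k=\frac{\tc}{\tp}\|\K_k\|,\qquad b_k=\frac{\tc^2}{r\tp^2}\operatorname{tr}\bP_{k|k-1}.
\]
From~\eqref{eq:psi}--\eqref{eq:kal},
\begin{equation}\label{eq:budget}
\gamma_k\le2\vartheta\kc,\qquad 0\le ab_k\le n\vartheta\kappa,\qquad b_{k+1}\le b_k-\gamma_k^2+n\vartheta .
\end{equation}
Under~\eqref{eq:safe}, the first inequality gives $\gamma_k\le\kappa^{1/4}$.

\emph{Lyapunov function.} If $\vartheta\le1/(28\kc)$, set $W_k=0$. Otherwise $n\vartheta\kappa\le(\log\kappa)/1000$, and we set $W_k=\exp(14ab_k)\in[1,\sqrt\kappa]$. Let $\varphi^*$ be the convex conjugate of $\varphi$, and define
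\[
G(\x,\y)=\varphi(\x)+\varphi^*(\y)-\y^\tr\x\ge0,\qquad
V_k(\x,\y)=G(\x,\y)+\frac{W_k}{L}\|\nabla\varphi(\x)-\y\|^2 .
\]
Fix $k$ and a realization. Put $\x=\x_{k|k-1}$ and $\g=\nabla\varphi(\x)-\bar\y_k$. Let $\x^+$ result from one correction and one prediction from $\x$, using the actual gain $\K_k$ but with $\bar\y_k$ in place of both $\y_k$ and $\hat\y_{k+1}$. By~\eqref{eq:psi}, Lemma~\ref{lem:step} applies with $\gamma=\gamma_k$ and gives
\[
V_{k+1}(\x^+,\bar\y_k)-V_k(\x,\bar\y_k)\le\frac{\|\g\|^2}{L}\Big(-\frac a{16}+\big[6a\gamma_k^2+W_{k+1}(1+8a\gamma_k^2)-W_k\big]\Big).
\]
The square bracket is at most $a/32$. In the first case this follows from $\gamma_k\le1/14$. In the second case, $W_{k+1}\ge1$ and~\eqref{eq:budget} bound it by
\[
W_{k+1}e^{14a\gamma_k^2}-W_k\le W_k(e^{14an\vartheta}-1)\le28an\vartheta\sqrt\kappa\le\frac{28a\log\kappa}{1000\sqrt\kappa}\le\frac a{32}.
\]
Since $V_k(\x,\bar\y_k)\le3\|\g\|^2/(2\mu)$, we conclude that
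\begin{equation}\label{eq:lyap}
V_{k+1}(\x^+,\bar\y_k)\le(1-\tp\mu/48)\,V_k(\x,\bar\y_k).
\end{equation}

\emph{Noise and drift.} The square root of a nonnegative $M$-smooth function is $\sqrt{M/2}$-Lipschitz. As $G$ is $L$-smooth in $\x$ and $(1/\mu)$-smooth in $\y$, the function $\sqrt{V_k}$ is $\sqrt{2L}\,\kappa^{1/4}$-Lipschitz in $\x$ and $\sqrt{2/\mu}$-Lipschitz in $\y$. We have $\|\bar\y_{k+1}-\bar\y_k\|\le L\Delta$, and nonexpansiveness gives
\[
\|\x_{k+1|k}-\x^+\|\le\tp\big(\gamma_k\|\y_k-\bar\y_k\|+\|\hat\y_{k+1}-\bar\y_{k+1}\|+L\Delta\big).
\]
By~\eqref{eq:lyap}, the numbers $v_k=\E\sqrt{V_k(\x_{k|k-1},\bar\y_k)}$ therefore satisfy
\[
v_{k+1}\le\Big(1-\frac{\tp\mu}{96}\Big)v_k+L\tp\sqrt{\frac2\mu}\Big(\sigma+\tau+\frac{3\Delta}{2\tp}\Big).
\]
Finally, $\|\x_k-\x_k^\star\|\le\|\x-\x^\star_k\|+\gamma_k\tp(\|\g\|+\|\y_k-\bar\y_k\|)$, where $\|\x-\x_k^\star\|^2\le2V_k/\mu$ and $\|\g\|^2\le2LV_k$. Thus $\E\|\x_k-\x^\star_k\|\le\frac32\sqrt{2/\mu}\,v_k+\sigma/\mu$, and
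\[
\err\le\frac{288\kappa}{\mu}\Big(\sigma+\tau+\frac{3\Delta}{2\tp}\Big)+\frac\sigma\mu .
\]
If $\sigma=\tau=\Delta=0$, the same recursion gives exponential convergence.\qed

\subsection{Supporting results for Theorem~\ref{th:diverge}}

Replacing $L$ by $\Lc$ only shrinks the class of costs. Until the end of Section~\ref{ap:real} we therefore assume $\tc L\le1$, so that $\kc=\kappa$. For $t\in[0,L]$ put
\[
h(t)=1-(1-\beta t)^C,\qquad \rho(t)=(1-\alpha t)^P .
\]
The function $h$ is strictly increasing and concave, and
\begin{equation}\label{eq:h}
\frac{\tc t}2\le h(t)\le\tc t,\qquad \frac tL\le\frac{h(t)}{h(L)}\le\frac{2t}L,\qquad \frac{\tp t}2\le1-\rho(t)\le\tp t .
\end{equation}

\begin{lemma}\label{lem:ric}
Run the covariance recursion in~\eqref{eq:ekf} with an isotropic tuning, $\F_k=\rho\I$ for some $\rho\in(0,1)$, and prescribed symmetric $\bH_k$. Let $\mathcal P=\{p_-\I\preceq\bP\preceq p_+\I\}$, where $0<p_-\le q$ and $p_+\ge q/(1-\rho^2)$. Then $\mathcal P$ is invariant for $\bP_{k|k-1}$, and for solutions in $\mathcal P$ the matrices $\A_k=\rho(\I-\K_k\bH_k)$ satisfy
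\begin{equation}\label{eq:closed}
\|\A_{j-1}\cdots\A_i\|^2\le(p_+/p_-)(1-q/p_+)^{j-i}.
\end{equation}
Between times $i$ and $j$, the distance between two such solutions is multiplied by at most the right-hand side of~\eqref{eq:closed}. If $\bH_k$ is $N$-periodic, all solutions approach a unique $N$-periodic one, which is real-analytic in $(\rho,\bH_1,\dots,\bH_N)$.
\end{lemma}

\begin{proof}
Invariance follows from $0\preceq\bP_k\preceq\bP_{k|k-1}$. The identity $\bP_{k+1|k}=\A_k\bP_{k|k-1}\A_k^\tr+\rho^2r\K_k\K_k^\tr+q\I$ gives $\A_k\bP_{k|k-1}\A_k^\tr\preceq(1-q/p_+)\bP_{k+1|k}$, and hence~\eqref{eq:closed}. Since $\bP_k^{-1}=\bP_{k|k-1}^{-1}+\bH_k^2/r$, two solutions satisfy
\[
\bP_{k+1|k}-\bP'_{k+1|k}=\A_k(\bP_{k|k-1}-\bP'_{k|k-1})(\A'_k)^\tr .
\]
This proves the claim on distances. In the periodic case, a power of the period map is thus a contraction of $\mathcal P$. At the fixed point, the derivative of the period map has spectral radius less than one, and the analytic implicit function theorem applies.
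\end{proof}

\begin{lemma}\label{lem:bump}
Let $\Lam,\B$ be symmetric with spectra in $(\mu,L)$. There is a $\psi\in C^\infty(\reals^n)$, supported in the unit ball and equal to $\frac12\x^\tr(\B-\Lam)\x$ near $\bm0$, such that $\mu\I\preceq\Lam+\nabla^2\psi\preceq L\I$.
\end{lemma}

\begin{proof}
Let $\chi:\reals\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\epsilon<1$ set $\psi(\x)=\chi(-\epsilon\log\|\x\|)\,\frac12\x^\tr(\B-\Lam)\x$. The cutoff has gradient $O(\epsilon/\|\x\|)$ and Hessian $O(\epsilon/\|\x\|^2)$. Hence $\Lam+\nabla^2\psi=(1-\chi)\Lam+\chi\B+O(\epsilon)$ uniformly in $\x$, and a small $\epsilon$ suffices.
\end{proof}

We now treat the gradients, which move the iterates, separately from the Hessians, which determine the gain.

\begin{definition}
A \emph{schedule} consists of a diagonal matrix $\Lam$ with spectrum in $[\mu,L]$, a number $\tilde\mu\in[\mu,L]$, and an $N$-periodic sequence of symmetric matrices $\bH_k$ with spectra in $[h(\mu),h(L)]$. Let $\K_k^{\rm per}$ be the periodic gains of Lemma~\ref{lem:ric} for $\rho=\rho(\tilde\mu)$. The schedule is \emph{unstable} if the product over one period
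\[
\M=\prod_{k}\rho(\Lam)\big(\I-\K_k^{\rm per}h(\Lam)\big)
\]
has spectral radius greater than one.
\end{definition}

\subsection{An unstable schedule}

\begin{lemma}\label{lem:schedule}
There are absolute constants $c_0,\kappa_0$ such that an unstable schedule exists whenever $n\ge2$, $\kappa\ge\kappa_0$ and $\vartheta\ge c_0\Theta(n,\kappa)$.
\end{lemma}

\begin{proof}
Take $\tilde\mu=\mu$ and write $\rho=\rho(\mu)\ge1-a/\kappa$. Divide $\bH_k$ and $h$ by $h(L)$, multiply the gains by $h(L)$, and multiply the covariances by $h(L)^2/r$. This leaves $\M$ unchanged. Keeping the same letters, we have
\begin{equation}\label{eq:norm}
\bP_k^{-1}=(\rho^2\bP_{k-1}+\theta\I)^{-1}+\bH_k^2,\qquad \K_k=\bP_k\bH_k ,
\end{equation}
and the constraint on the schedule is $m\I\preceq\bH_k\preceq\I$. Here, in terms of the original $h$ and by~\eqref{eq:h},
\[
\theta=h(L)^2q/r\ge a^2\vartheta/4,\qquad m=h(\mu)/h(L)\in[1/\kappa,2/\kappa].
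\]

If $\theta>64$, take $\Lam=L\I$ and $\bH_k=\I/8$, which is allowed for $\kappa\ge16$. The prior covariance is a scalar $S>64$, so the gain is $(S/8)/(1+S/64)>4$. Since $\rho(L)\ge1/2$, the schedule is unstable. From now on $\theta\le64$.

\medskip\noindent\emph{Step 1: parameters.} In this proof $O(t)$ denotes a scalar, vector or matrix of norm at most an absolute constant times $t$. These constants do not depend on $\delta$, a small absolute constant that is chosen first. We then take $c_0=12\delta^{-5}$, and $\kappa_0$ large in terms of $\delta$. Define
\begin{gather*}
\gamma=\max\{a,\sqrt\theta\},\qquad \nu=\frac\gamma8\le1,\qquad s=\frac{\delta\kappa\theta}{\gamma},\qquad \eta=\frac{\gamma}{\delta s},\\
n'=\min\{\lfloor n/2\rfloor,\lceil\log\kappa\rceil\},\qquad \Omega=\frac{\log\kappa}{n'},\qquad \ell=\Big\lceil\frac{\Omega}{\delta\nu}\Big\rceil,\qquad N_1=n'\ell .
\end{gather*}
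We have $1/2\le\Omega\le3\kappa\Theta(n,\kappa)$. The hypothesis on $\vartheta$ gives
\[
\frac{\gamma^2\Omega}{\kappa\theta}\le\max\Big\{\frac{4\Omega}{\kappa\vartheta},\frac{\log\kappa}\kappa\Big\}\le\delta^5,
\]
that is, $\gamma\Omega/s\le\delta^4$. Since $\ell\le2\Omega/(\delta\nu)$, it follows that
\begin{equation}\label{eq:par}
\eta\le2\delta^3,\qquad s\eta^2\ell\le16\delta,\qquad \frac{\log\kappa}{\delta}\le\nu N_1\le\frac{2\log\kappa}\delta .
\end{equation}

We work on $\reals^2\otimes\reals^{n'}$ and write $\x=(\vv,\w)$ with $\vv,\w\in\reals^{n'}$. On any remaining coordinates we take $\Lam=\mu\I$ and $\bH_k=m\I$; they decouple. Let $\Lam=\operatorname{diag}(\lambda_1,\mu)\otimes\I$, where $\lambda_1\in[\mu,L]$ is the point at which the normalized $h$ equals $\delta/8$. Then
\begin{equation}\label{eq:z}
h(\Lam)\x=\frac\delta8\,\z,\qquad \z:=(\vv,\varepsilon\w),\qquad \varepsilon:=\frac{8m}\delta\in[1/\kappa,\delta].
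\end{equation}
Prediction multiplies $\w$ by $\rho$ and $\vv$ by $1-a_1:=\rho(\lambda_1)$. By~\eqref{eq:h},
\begin{equation}\label{eq:a1}
\frac{\delta a}{32}\le a_1\le\frac{\delta a}8\le\delta\nu,\qquad 1-\rho\le\gamma m=\delta\nu\varepsilon .
\end{equation}

\noindent\emph{Step 2: the schedule.} Set
\[
\Sig=\begin{bmatrix}5&-5\\-5&10\end{bmatrix},\qquad \cc=\begin{bmatrix}3/5\\4/5\end{bmatrix},\qquad\text{so that}\qquad \I\preceq\Sig\preceq14\I,\qquad \Sig\cc=\begin{bmatrix}-1\\5\end{bmatrix}.
\]
The opposite signs of the first entries of $\cc$ and $\Sig\cc$ will cause the growth. Define
\[
\bP_*=s\,\Sig\otimes\I,\qquad \bH_*=\big(\bP_*^{-1}-(\rho^2\bP_*+\theta\I)^{-1}\big)^{1/2},
\]
so that $\bP_*$ is stationary for~\eqref{eq:norm} under $\bH_*$. An eigenvalue $t\in[s,14s]$ of $\bP_*$ satisfies $(1-\rho^2)t\le28\delta\theta$ and $\theta/t\le\gamma/(\delta\kappa)\le\delta$. Therefore
\[
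t^2\Big(\frac1t-\frac1{\rho^2t+\theta}\Big)=\frac{\theta-(1-\rho^2)t}{\rho^2+\theta/t}=\theta(1+O(\delta)).
\]
So $\bH_*$ is well defined. Using $\sqrt\theta/s\ge1/(\delta\kappa)$, we also get
\begin{equation}\label{eq:star}
\bP_*\bH_*=\sqrt\theta\,(\I+O(\delta)),\qquad m\I\preceq\frac{\sqrt\theta}{28s}\I\preceq\bH_*\preceq\frac{2\sqrt\theta}s\I\preceq2\delta\eta\I .
\end{equation}

Let $\e_1,\dots,\e_{n'}$ be the standard basis of $\reals^{n'}$. Let the unit vectors $\p_0,\dots,\p_{N_1}$ travel along the quarter circles $\e_1\to\e_2\to\dots\to\e_{n'}\to\e_1$, with $\ell$ equal steps on each. If $n'=1$, take $\p_k=\e_1$. Each coordinate is involved in at most two arcs, so
\begin{equation}\label{eq:p}
\|\p_{k+1}-\p_k\|\le\pi\delta\nu,\qquad \sum_{k<N_1}\p_k\p_k^\tr\preceq2\ell\I .
\end{equation}
Let $\mathbf\Pi_k=\cc\cc^\tr\otimes\p_k\p_k^\tr$, an orthogonal projector, and let $T=\lceil(14s+\theta)/\theta\rceil$. Note that $\delta\kappa\le\gamma T\le16\delta\kappa$. One period, indexed here from zero, is
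\[
\bH_k=\begin{cases}(\bH_*^2+\eta^2\mathbf\Pi_k)^{1/2},&0\le k<N_1\quad\text{(active phase)},\\ \bH_*,&N_1\le k<N_1+T\quad\text{(idle phase)}.\end{cases}
\]
In the active phase, $\eta^2\mathbf\Pi_k\preceq\bH_k^2\preceq(\eta\mathbf\Pi_k+\|\bH_*\|\I)^2$. Operator monotonicity of the square root gives $\bH_k=\eta(\mathbf\Pi_k+O(\delta))$. By~\eqref{eq:par} and~\eqref{eq:star}, $m\I\preceq\bH_k\preceq\I$ in both phases.

\medskip\noindent\emph{Step 3: the periodic gains.} The map $\Y\mapsto(\rho^2\Y^{-1}+\theta\I)^{-1}$ preserves the order of positive definite matrices. As a scalar function it is concave. For an eigenvalue $t$ of $\bP_*$ we have $t\le\rho^2t+\theta$, so its derivative at $1/t$ is
\[
\frac{\rho^2t^2}{(\rho^2t+\theta)^2}\le\frac{\rho^2t}{\rho^2t+\theta}\le\omega:=1-\frac\theta{14s+\theta}.
\]
Start~\eqref{eq:norm} from $\bP_{-1}=\bP_*$. Matrices of the form $\I_2\otimes\N$ commute with $\bP_*$, and $\cc\cc^\tr\preceq\I_2$. Induction therefore gives
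\[
\bP_*^{-1}\preceq\bP_k^{-1}\preceq\bP_*^{-1}+\I_2\otimes\N_k,\qquad \N_k=\omega\N_{k-1}+\eta^2\p_k\p_k^\tr,\qquad \N_{-1}=\mathbf 0,
\]
where the term $\eta^2\p_k\p_k^\tr$ is repeated periodically and is absent in idle steps. Since $\omega^T\le1/e$, relations~\eqref{eq:p} and~\eqref{eq:par} give $\N_k\preceq4\ell\eta^2\I=O(\delta/s)$. Hence $\bP_k=\bP_*+O(\delta s)$ for all $k$. By Lemma~\ref{lem:ric}, the periodic solution satisfies the same bound. Its gains are
\begin{equation}\label{eq:gains}
\K_k^{\rm per}=\frac\gamma\delta\big(\Sig\cc\cc^\tr\otimes\p_k\p_k^\tr+O(\delta)\big)\ \ \text{(active)},\qquad
\K_k^{\rm per}=\sqrt\theta\,(\I+O(\delta))\ \ \text{(idle)}.
\end{equation}

It remains to study $\x_{k+1}=\rho(\Lam)(\I-\K^{\rm per}_kh(\Lam))\x_k$ over one period. For $t>0$ let
\[
\mathcal C_t=\{(\vv,\w):\ \|\vv\|\le\varepsilon t/10,\ \|\w-t\e_1\|\le t/10\}.
\]
We show that $\x_0\in\mathcal C_t$ implies $-\M\x_0\in\mathcal C_{t'}$ for some $t'\ge2t$. Iterating this shows that $\M$ has spectral radius at least $2$.

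\medskip\noindent\emph{Step 4: the active phase.} Let $u_k=(\cc\otimes\p_k)^\tr\z_k$. By~\eqref{eq:z}, \eqref{eq:a1} and~\eqref{eq:gains}, for $k<N_1$,
\begin{equation}\label{eq:active}
\vv_{k+1}=\vv_k+\nu u_k\p_k+O(\delta\nu\|\z_k\|),\qquad
\w_{k+1}=\rho\big(\w_k-5\nu u_k\p_k+O(\delta\nu\|\z_k\|)\big).
\end{equation}
Using $\varepsilon\le\delta$ and~\eqref{eq:p}, we get
\[
\z_{k+1}=\z_k+\nu u_k(\p_k,\bm0)+O(\delta\nu\|\z_k\|),\qquad
u_{k+1}=(1+\tfrac35\nu)u_k+O(\delta\nu\|\z_k\|).
\]
Initially $u_0\ge0.66\,\varepsilon t$ and $\|\z_0\|\le1.2\,\varepsilon t\le2u_0$. If $\|\z_k\|\le2u_k$, then
\[
\|\z_{k+1}\|\le(2+\nu+O(\delta\nu))u_k,\qquad 2u_{k+1}=(2+\tfrac65\nu+O(\delta\nu))u_k .
\]
For small $\delta$, induction gives throughout the phase
\begin{equation}\label{eq:growth}
\|\z_k\|\le2u_k,\qquad (1+\nu/2)u_k\le u_{k+1}\le(1+\nu)u_k .
\end{equation}
By~\eqref{eq:par}, $u_{N_1}\ge e^{\nu N_1/3}u_0\ge\kappa^3u_0$. Put $U=\nu\sum_{k<N_1}u_k$. Since $\varepsilon\ge1/\kappa$,
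\[
U\ge u_{N_1}-u_0\ge u_{N_1}/2\ge t/\delta .
\]
The sum defining $U$ is concentrated near the end of the phase, where $\p_k$ is close to $\e_1$. Precisely, \eqref{eq:p} and~\eqref{eq:growth} give
\[
\sum_{k<N_1}\nu u_k\|\p_k-\e_1\|\le\pi\delta\nu\sum_{j=1}^{N_1}\sum_{k<j}\nu u_k\le2\pi\delta\nu\sum_{j=1}^{N_1}u_j\le4\pi\delta U .
\]
Also $\rho^{N_1}\ge1-8\nu N_1/\kappa\ge1-\delta$. Summing the recursion for $\w$ in~\eqref{eq:active}, we obtain
\begin{equation}\label{eq:end}
\w_{N_1}=-5U\e_1+O(\delta U),\qquad \|\vv_{N_1}\|\le2u_{N_1}\le4U .
\end{equation}

\noindent\emph{Step 5: the idle phase.} Let $\nu_0=\delta\sqrt\theta/8$ and $\zeta=\delta\nu\ge\nu_0$. The correction now subtracts $\nu_0(\z_k+O(\delta\|\z_k\|))$ from $\x_k$. By~\eqref{eq:a1} and the definition of $\gamma$, we have $\max\{a_1,\nu_0/2\}\ge\zeta/4$. Therefore
\begin{align*}
\|\vv_{k+1}\|&\le(1-a_1)(1-\nu_0/2)\|\vv_k\|+O(\delta\zeta\varepsilon\|\w_k\|)\le(1-\zeta/4)\|\vv_k\|+O(\delta\zeta\varepsilon\|\w_k\|),\\
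\|\w_{k+1}-\w_k\|&=O(\zeta\varepsilon\|\w_k\|+\delta\zeta\|\vv_k\|).
\end{align*}
Note that $\zeta\varepsilon T=\gamma mT\le32\delta$ and $\zeta T\ge\delta^2\kappa/8$. As long as $\|\w_k\|\le6U$, the first inequality and~\eqref{eq:end} yield
\[
\|\vv_{N_1+j}\|\le4U(1-\zeta/4)^j+O(\delta\varepsilon U).
\]
The increments of $\w$ then sum to $O(\zeta\varepsilon TU+\delta U)=O(\delta U)$. By induction, the bound $\|\w_k\|\le6U$ persists through the phase. For large $\kappa$ we also have $(1-\zeta/4)^T\le e^{-\delta^2\kappa/32}\le\delta/\kappa\le\delta\varepsilon$. Hence
\[
\M\x_0=\big(O(\delta\varepsilon U),\ -5U\e_1+O(\delta U)\big).
\]
For small $\delta$ this gives $-\M\x_0\in\mathcal C_{5U}$, and $5U\ge2t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:diverge}}\label{ap:real}

We turn the schedule of Lemma~\ref{lem:schedule} into a single cost. In this subsection, constants may depend on all parameters, but not on time. Since $\M$ is continuous in the schedule, we may assume that $\tilde\mu$ and all spectra lie in the interiors of their intervals. Let $\bar\bP_{k|k-1}$ and $\bar\K_k$ be the covariances and gains that the schedule generates from $\bar\bP_{1|0}=p_0\I$.

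\medskip\noindent\emph{Step 1: general position.} For $0\le l<P+C$ and $j\ge i\ge0$ define
\[
\D_l=\begin{cases}(\I-\alpha\Lam)^l,&l\le P,\\(\I-\beta\Lam)^{l-P}(\I-\alpha\Lam)^P,&l\ge P,\end{cases}
\qquad
\T_{j,i}=\prod_{k=i+1}^{j}\big(\I-\bar\K_kh(\Lam)\big)\D_P .
\]
Define $\T^{\rm per}_{j,i}$ in the same way from the periodic gains. The diagonal entries of $\D_l$ are positive and strictly decreasing in $l$, so $\D_l-\D_{l'}$ is invertible for $l\ne l'$. We claim that after an arbitrarily small change of $(\bH_1,\dots,\bH_N)$, all the matrices
\begin{equation}\label{eq:generic}
\T_{j,i},\qquad \T^{\rm per}_{j,i},\qquad \D_l\T_{j,i}-\D_{l'},\qquad \D_l\T^{\rm per}_{j,i}-\D_{l'}\qquad(j>i)
\end{equation}
are invertible too.

By Lemma~\ref{lem:ric}, their determinants are analytic on the vector space of $N$-tuples of symmetric matrices. On the line $\bH_k\equiv t\I$, the gains are scalars that vanish at $t=0$ and are positive for $t>0$. The matrices~\eqref{eq:generic} are then diagonal, and each diagonal entry is strictly smaller for small $t>0$ than at $t=0$. These entries are thus nonconstant analytic functions of $t$, and no determinant vanishes identically. The countably many zero sets have measure zero, which proves the claim. We fix such a change, small enough to preserve instability and the strict spectral bounds.

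\medskip\noindent\emph{Step 2: a separated orbit.} As $j\to\infty$, the matrices $\T_{(j+1)N,jN}$ converge to $\T^{\rm per}_{N,0}$, which has the same eigenvalues as $\M$. Split $\x=\x_++\x_-$ along its invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. In suitable norms, it expands the first component by at least $\lambda_+$ and the second by at most $\lambda_-$, where $1<\lambda_-<\lambda_+$. Every sufficiently close matrix preserves the cone $\|\x_-\|\le\|\x_+\|$, and multiplies $\|\x_+\|$ by at least $\lambda_-$ on it.

Choose a nonzero vector of this cone at a late multiple of $N$, and pull it back to a vector $\bar\x_0$ at time zero. Put $\bar\x_k=\T_{k,0}\bar\x_0$. The matrices $\T_{k+1,k}$ and their inverses are uniformly bounded, so there are $c>0$ and $\lambda>1$ with
\begin{equation}\label{eq:orbit}
\|\bar\x_j\|\ge c\lambda^{j-i}\|\bar\x_i\|\qquad(j\ge i\ge0).
\end{equation}

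Let $\bm\xi_{k,l}=\D_l\bar\x_k$. Any two of these points with different indices are at a distance at least a fixed multiple of the larger of their norms. For distant times this follows from~\eqref{eq:orbit}. For times $j\ge i$ with $j-i$ bounded, the difference is $(\D_l\T_{j,i}-\D_{l'})\bar\x_i$. These matrices are invertible and accumulate only at finitely many invertible matrices, so their inverses are uniformly bounded. Hence, for some $\epsilon_1\in(0,1)$, the closed balls with centers $\bm\xi_{k,l}$ and radii $\varrho_{k,l}=\epsilon_1\|\bm\xi_{k,l}\|$ are disjoint. They form a locally finite family and avoid the origin.

\medskip\noindent\emph{Step 3: the cost.} Let $\B_{k,l}=\tilde\mu\I$ for $l<P$, and $\B_{k,l}=h^{-1}(\bH_{k+1})$ for $l\ge P$. Take the corresponding functions $\psi_{k,l}$ from Lemma~\ref{lem:bump}; by periodicity, finitely many suffice. Define
\[
\varphi(\x)=\tfrac12\x^\tr\Lam\x+\sum_{k,l}\varrho_{k,l}^2\,\psi_{k,l}\Big(\frac{\x-\bm\xi_{k,l}}{\varrho_{k,l}}\Big).
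\]
This function is smooth, satisfies $\mu\I\preceq\nabla^2\varphi\preceq L\I$, and is minimized at the origin. Its third derivative is bounded by a constant divided by $\min\varrho_{k,l}$, and so becomes arbitrarily small when $\bar\x_0$ is scaled up. For some $\epsilon_2\in(0,1/2)$,
\begin{equation}\label{eq:core}
\nabla\varphi(\x)=\Lam\bm\xi_{k,l}+\B_{k,l}(\x-\bm\xi_{k,l})\qquad\text{whenever }\|\x-\bm\xi_{k,l}\|<\epsilon_2\|\bar\x_k\| .
\end{equation}
We call these smaller balls the \emph{cores}.

Write $\bar\x_{k|k-1}=\bm\xi_{k-1,P}$, and start the noiseless filter at $\bar\x_{1|0}$. By induction and~\eqref{eq:core}, correction $k$ evaluates derivatives at the points $\bm\xi_{k-1,l}$, $l\ge P$. Its residual is $-h(\Lam)\bar\x_{k|k-1}$ and its matrix $\bH_k$ is the scheduled one, so it returns $\bar\x_k$. Prediction $k$ evaluates derivatives at the points $\bm\xi_{k,l}$, $l<P$. It has $\F_k=\rho(\tilde\mu)\I$ and returns $\bar\x_{k+1|k}$. The filter thus follows the orbit~\eqref{eq:orbit}.

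\medskip\noindent\emph{Step 4: nearby trajectories.} Fix a set $\mathcal P$ as in Lemma~\ref{lem:ric} that contains $p_0\I$. We claim that there is an $\epsilon_3>0$, independent of $k_1\ge1$, for which the conditions
\begin{equation}\label{eq:trap}
\begin{gathered}
\bP_{k_1|k_1-1}\in\mathcal P,\qquad \|\bP_{k_1|k_1-1}-\bar\bP_{k_1|k_1-1}\|\le\epsilon_3,\qquad \|\x_{k_1|k_1-1}-\bar\x_{k_1|k_1-1}\|\le\epsilon_3\|\bar\x_{k_1}\|,\\
\|\y_k\|+\|\hat\y_{k+1}\|\le\epsilon_3\|\bar\x_k\|\quad\text{for all }k\ge k_1
\end{gathered}
\end{equation}
keep all evaluation points from cycle $k_1$ on in their cores. In particular, $\|\x_k\|\ge\|\bar\x_k\|/2$ for $k\ge k_1$.

Suppose that the points have stayed in their cores in cycles $k_1,\dots,k-1$. The Jacobians in these cycles were the scheduled ones. By Lemma~\ref{lem:ric}, the gains in these cycles and the covariance $\bP_{k|k-1}$ differ from their reference values by $O(\epsilon_3)$. By~\eqref{eq:core}, the deviations $\dd_j=\x_{j|j-1}-\bar\x_{j|j-1}$ satisfy
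\[
\dd_{j+1}=\rho(\tilde\mu)(\I-\K_j\bH_j)\dd_j+O(\epsilon_3\|\bar\x_j\|)\qquad(k_1\le j<k).
\]
Now~\eqref{eq:closed} and~\eqref{eq:orbit} give $\dd_k=O(\epsilon_3\|\bar\x_k\|)$, with a constant independent of $k$ and $k_1$. By nonexpansiveness, the evaluation points of correction $k$ are within $O(\epsilon_3\|\bar\x_k\|)$ of their centers. For small $\epsilon_3$ they lie in their cores, so $\K_k=\bar\K_k+O(\epsilon_3)$. The same estimate then holds for $\x_k$ and for the evaluation points of prediction $k$. This proves the claim by induction.

Taking $k_1=1$ gives exponential divergence for all $\x_{1|0}$ near $\bar\x_{1|0}$. Replacing $\varphi$ by $\varphi(\cdot+\bar\x_{1|0})$ moves this neighborhood to the origin.\qed

\subsection{Proof of Theorem~\ref{th:gauss}}

For $C=1$ we have $\bH_k=\beta\nabla^2\varphi(\x_{k|k-1})$. Under~\eqref{eq:true}, the matrix $\beta\K_k$ and the iterates do not depend on $\beta$. We may therefore take $\beta=1/L$, so that $\kc=\kappa$. Use the untranslated cost of Section~\ref{ap:real}, built with $p_0=q$. It depends on $q,r$ only through $q/r$. Choose $\mathcal P$ to contain $q\I$ and the actual $\bP_{1|0}$, with $p_+\ge q/(1-\rho(\mu)^2)$. Then all actual prior covariances stay in $\mathcal P$.

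The pair $(\x_k,\bP_{k+1|k})$ is a time-homogeneous Markov chain, and
\[
\x_{k+1|k}=\x_k-\alpha\nabla\varphi(\x_k)+\alpha\hat\y_{k+1},\qquad
\x_k=\x_{k|k-1}-\beta\K_k\nabla\varphi(\x_{k|k-1})+\beta\K_k\y_k .
\]
The gain $\K_k$ is determined before $\y_k$ is drawn, and both $\K_k$ and $\K_k^{-1}$ are uniformly bounded. Given the past, each new point is thus Gaussian, with covariance bounded above and below. Its mean is bounded when the preceding point is.

Choose $k_1$ so large that the following two properties hold. First, $k_1-2$ scheduled cycles bring any two covariances in $\mathcal P$ within $\epsilon_3$ of each other (Lemma~\ref{lem:ric}). Second, the noise condition in~\eqref{eq:trap} has probability at least $1/2$. The latter is possible by~\eqref{eq:orbit}, Markov's inequality and a union bound.

Fix $B>0$ and a state with $\|\x_1\|\le B$. Consider the event that $\x_{2|1},\x_2,\dots,\x_{k_1-1}$ fall in their cores and $\x_{k_1|k_1-1}$ is within $\epsilon_3\|\bar\x_{k_1}\|$ of $\bar\x_{k_1|k_1-1}$. It asks finitely many nondegenerate Gaussian steps to hit fixed balls, so its probability is at least some $\pi_B>0$, uniformly in the state. On this event the first line of~\eqref{eq:trap} holds. The second line concerns later, independent noise. Hence, with probability at least $\pi_B/2$,
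\[
\|\x_k\|\ge\|\bar\x_k\|/2\qquad\text{for all }k\ge k_1 .
\]
Since $\|\x_1\|\le B$ has positive probability, $\E\|\x_k\|$ grows at least exponentially.

Let $\mathcal D=\{\|\x_k\|\to\infty\}$, and let $\mathcal F_k$ be the history up to $\x_k$. By the Markov property, $\Pr(\mathcal D\mid\mathcal F_k)\ge\pi_B/2$ whenever $\|\x_k\|\le B$. By L\'evy's zero-one law, $\Pr(\mathcal D\mid\mathcal F_k)\to0$ almost surely outside $\mathcal D$. But outside $\mathcal D$ there is an integer $B$ with $\|\x_k\|\le B$ infinitely often. Thus $\Pr(\mathcal D)=1$.\qed

\subsection{Proof of Theorem~\ref{th:general}}

(i) Since $1-2\alpha\mu+\alpha^2L^2\le1-\alpha\mu$, the map $\Phi_k$ is $e^{-\tp\mu/2}$-Lipschitz. As $e^{-\tp\mu}<1-\tp\mu/2$, after a deterministic finite time $\bP_{k|k-1}\preceq2q\I/(\tp\mu)$. By~\eqref{eq:psi}--\eqref{eq:kal},
\[
\|\K_k\|\le\frac{4\vartheta\kc\tp}{\tc}\le\frac{\tp}{8\kc\tc},\qquad \|\K_k\|\sup_{\x}\|\nabla\Psi_k(\x)\|\le\frac{\tp\mu}4 .
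\]
Moreover, $\E\|\Psi_k(\x_k^\star)\|\le\tc\sigma$ and $\E\|\Phi_k(\x^\star_{k+1})-\x^\star_{k+1}\|\le\tp\tau$. The errors $E_k=\E\|\x_k-\x^\star_k\|$ therefore satisfy
\[
E_{k+1}\le\Big(1+\frac{\tp\mu}4\Big)\big(e^{-\tp\mu/2}(E_k+\Delta)+\tp\tau\big)+\frac{\tp\sigma}{8\kc}
\le e^{-\tp\mu/4}E_k+\Delta+\frac98\tp\tau+\frac{\tp\sigma}{8\kc}.
\]
The bound follows from $1-e^{-\tp\mu/4}\ge15\tp\mu/64$.

(ii) Let $t=\kappa_0/\kc\le1$ and $c_1=c_0\kappa_0(1+\log\kappa_0)$. Apply Theorem~\ref{th:diverge} with $(\mu,L,\alpha)$ replaced by $(\Lc/\kappa_0,\Lc,t\alpha)$. The new value of $\kc$ is $\kappa_0$, and the new ratio is $\vartheta/t^2\ge c_0\Theta(n,\kappa_0)$. For the resulting $\varphi$, take $f=\varphi$ and $\OJ_k=t\nabla\varphi$. This predictor is $\mu$-strongly monotone and $L$-Lipschitz, and it vanishes at the optimizer. With step size $\alpha$ it generates exactly the divergent recursion.\qed

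\subsection{Proof of Proposition~\ref{pr:price}}

For plain prediction-correction, $E_{k+1}\le\zeta(E_k+\tp\tau)$ with $\zeta=(1-\beta\mu)^C\le1/(1+\tc\mu)$. Hence $\err\le\tp\tau\zeta/(1-\zeta)\le\tp\tau/(\tc\mu)$.

For TV-EKF, take $\varphi(\x)=\mu\|\x\|^2/2$, $\y_k=\bm0$ and a constant forecast $\hat\y$ of norm $\tau$. Then $\F_k=\rho\I$ with $1-\rho\ge\tp\mu/2$, and $\bH_k=h\I$ with $0<h\le\tc\mu$. By Lemma~\ref{lem:ric}, the prior covariance converges to $p\I$ with $p\le q/(1-\rho)$. Thus $\K_k\bH_k\to b\I$, where $0<b<1$ and
\[
\frac b{1-\rho}\le\frac{qh^2}{r(1-\rho)^2}\le4\vartheta .
\]
The iterates converge to the solution of $\x=(1-b)(\rho\x+(1-\rho)\hat\y/\mu)$. The optimizer is the origin, so
\[
\err=\frac\tau\mu\Big(1-\frac b{1-\rho+\rho b}\Big)\ge(1-4\vartheta)\frac\tau\mu .
\]
This proves the second claim.\qed

\end{document}
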